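# Sparse Continuous Attention Can Need Exponentially More Inducing Points Than Dense Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel exponential families give dense continuous attention, and kernel deformed exponential families give sparse continuous attention. Moreno et al. (2021) showed that the second class, like the first, is a universal approximator. We show that this similarity does not extend to model size. We measure worst-case total variation error, with unrestricted weights, a fixed sparsity parameter, and kernels and inducing points that do not depend on the input.

Take a Gaussian kernel on $\mathbb R^d$ and a base density that is continuous and positive at the origin. We give a dense family with $(4m-2)d+1$ inducing points that no sparse family approximates to error $\epsilon$ with fewer than $(1-\epsilon)m^d-1$ inducing points, whatever its kernel. In particular, $6d+1$ dense inducing points can cost order $2^d$ sparse ones. For the targets that prove this bound and fixed $\epsilon$, $O(m)^d$ sparse inducing points suffice. For a specially constructed smooth positive base density on $\mathbb R^2$, the cost is infinite: every finite-dimensional sparse family has worst-case error $1$ on five-parameter Gaussian attention.

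## 1 Introduction

A continuous attention mechanism averages a value function against a density over locations (Martins et al., 2020; 2021). Moreno et al. (2021) take this density from a kernel exponential family, which has full support, or from a kernel deformed exponential family, which can vanish on whole regions. They prove that the deformed families have approximation properties like those known for the exponential ones (Sriperumbudur et al., 2017). Their theorem allows any function in a reproducing kernel Hilbert space. Their algorithm uses finitely many inducing points, and they leave open how many to choose.

One would hope to strengthen the theorem by showing that a sparse family can replace a dense family of comparable size. The usual rank arguments do not rule this out, because thresholding can turn a matrix of rank three into an identity matrix of any size. We show that it is nevertheless false.

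We prove three results: 1) a Gaussian kernel exponential family with $O(md)$ inducing points forces order $m^d$ inducing points on every deformed family that approximates it, with extensions to mixtures of heads and to input-dependent Gaussian base densities; 2) for our hard targets and fixed accuracy, this is tight up to a factor $C^d$; 3) for one smooth positive base density in the plane, no finite number of inducing points approximates Gaussian attention. The lower bounds hold for any fixed features, including learned ones. They use targets with very large weights.

After discussing earlier work, we define the families and the error measure. We then state the exponential lower bound, the matching construction and the infinite lower bound. We end with limitations. The appendices contain complete proofs.

## 2 Related Work

**Continuous and Sparse Attention** Martins et al. (2020; 2021) introduced continuous softmax and its sparse counterparts, and Farinhas et al. (2021) used Gaussian mixtures. The closest work is Moreno et al. (2021), whose approximation results are qualitative. Kernel exponential families are due to Canu & Smola (2006), and Wenliang et al. (2019) learn their kernels. Santos et al. (2026) interpret sparse attention as compact kernel regression, with softmax as a limiting case. Our bounds hold at every fixed sparsity parameter short of that limit.

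**Rank Lower Bounds** Opazo (2026) proves exponential feature rank bounds for nonnegative kernel attention. Sui et al. (2026) determine the worst-case growth of the rank needed to approximate a softmax matrix. In both, the approximating weights themselves have low rank, and the lower bounds come from matrices close to the identity. Such matrices are easy for thresholded models (Saul, 2022). Montúfar & Morton (2015) separate products of mixtures from mixtures of products. Our first targets are also products of mixtures, but the competing models are different.

**Orders of Magnitude** Lemma 2 starts from the fact that the largest term of a vanishing sum cannot dominate the others, which underlies valuated matroids (Dress & Wenzel, 1992). Lemma 3 adapts the dimension count of Shoup & Smolensky (1997), which Lokam (2000) applied to the rigidity of generic Vandermonde matrices. The point-line configuration in Appendix B is that of Elekes (2002).

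Our contribution is to build attention distributions in which regions of very different heights carry equal mass, so that these algebraic facts give bounds in total variation. We know of no earlier separation of this kind between exponential and deformed exponential families.

## 3 Continuous Attention Mechanisms

Let $Q$ be a base distribution on $S\subseteq\mathbb R^d$ with Lebesgue density $q_0$. Given a measurable kernel $k$ and a finite set $X$ of inducing points, a score is a function $f=\sum_{t'\in X}\gamma_{t'}k(\cdot,t')$. The weights $\gamma$ depend on the input, while $k$ and $X$ do not. The dense family $\mathcal E(k,X)$ and the sparse family $\mathcal E_\alpha(k,X)$, for $1<\alpha\le2$, consist respectively of the distributions

$$
e^{f-A(f)}\,dQ
\qquad\text{and}\qquad
\Big[1+\frac{f-A_\alpha(f)}{\rho}\Big]_+^{\rho}dQ,
\qquad \rho=\frac1{\alpha-1}.
$$

Here $A(f)$ and $A_\alpha(f)$ are normalizing constants.

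Our lower bounds apply to a wider class. An **$(r,s)$-family with exponent $\rho>0$** is a set $\mathcal D$ of probability distributions whose Lebesgue densities have the form

$$
e^{h(t)}\,g(t)_+^{\rho},\qquad g\in\mathcal G,\quad h\in\mathcal B,
$$

where $\mathcal G$ and $\mathcal B$ are fixed linear spaces of real Borel functions on $\mathbb R^d$, of dimensions at most $r$ and $s$. Three cases matter here.

- A sparse family with $J$ inducing points, any kernel and any fixed base density is a $(J+1,0)$-family. Take $\mathcal G=q_0^{1/\rho}\operatorname{span}\{1,k(\cdot,t'):t'\in X\}$, extended by zero outside $S$.
- If the weights are a linear function of an encoder output $v\in\mathbb R^{|v|}$, as in Moreno et al. (2021), it is also a $(|v|+1,0)$-family.
- If the input also selects a Gaussian base density with diagonal covariance, we obtain a $(J+1,2d)$-family, with $\mathcal B=\operatorname{span}\{t_j,t_j^2:j\le d\}$.

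The context vector is $\mathbb E_P[V(T)]$ for a value function $V$. The largest context error over $0\le V\le1$ is the total variation distance $\mathrm{TV}(P,P')$. We work with the overlap

$$
\operatorname{ov}(P,P')=\int\min(p,p')=1-\mathrm{TV}(P,P'),
\qquad
\operatorname{ov}(P,\mathcal D)=\sup_{P'\in\mathcal D}\operatorname{ov}(P,P').
$$

For $T\sim P$ and $L>0$,

$$
\operatorname{ov}(P,P')\le \Pr\Big(\Big|\log\frac{p'(T)}{p(T)}\Big|\le L\Big)+2e^{-L}. \tag{1}
$$

Indeed, the overlap is $\mathbb E\min(1,p'/p)$. Ratios below $e^{-L}$ contribute at most $e^{-L}$. Ratios above $e^L$ have probability at most $e^{-L}$, by Markov's inequality.

## 4 The Cost of Replacing Dense Attention by Sparse Attention

We first note why disjoint supports give no lower bound.

**Example 1.** The densities proportional to $[1-4(t-i)^2]_+$, $i\in\mathbb Z$, are mutually singular. Yet all of them lie in one $(3,0)$-family.

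We use heights instead. At finitely many fixed locations, a function from an $r$-dimensional space takes nonzero values of at most $r$ orders of magnitude. An exponentiated additive score can take $m^d$ orders of magnitude. Making the taller peaks narrower gives all peaks the same mass, so none can be ignored.

### 4.1 An Exponential Lower Bound for the Gaussian Kernel

Fix $d\ge1$, $m\ge2$ and a spacing $\delta>0$. Place $(4m-2)d+1$ inducing points on the coordinate axes:

$$
X_+=\{i\delta e_j:\ 0\le i\le4m-2,\ 1\le j\le d\}.
$$

**Theorem 1.** *Let $k$ be a Gaussian kernel of any bandwidth. Suppose that $0$ is an interior point of $S$ at which $q_0$ is continuous and positive. For each small $\eta>0$ there is a set $\mathcal T_\eta\subset\mathcal E(k,X_+)$, and a random element $P$ of it, such that every $(r,s)$-family $\mathcal D$ with exponent $\rho$ satisfies*

$$
\mathbb E\operatorname{ov}(P,\mathcal D)\le\frac{2^s r}{m^d}+o(1)\qquad(\eta\to0).
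$$

*For fixed $\rho$, the error term is uniform in $\mathcal D$.*

*Proof.* See Appendices A.1 and A.2. ∎

**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal D_l$ be an $(r_l,s_l)$-family for $l=1,\dots,H$, each with its own exponent. Suppose every member of $\mathcal E(k,X_+)$ is within total variation $\epsilon$ of a mixture of one member from each $\mathcal D_l$. Then*

$$
\sum_{l=1}^H2^{s_l}r_l\ge(1-\epsilon)m^d .
$$

*Proof.* For mixture weights $w_l$ we have $\min(p,\sum_lw_lp_l)\le\sum_l\min(p,p_l)$. Take expectations, apply Theorem 1 to each term, and let $\eta\to0$. ∎

A single sparse head therefore needs at least $(1-\epsilon)m^d-1$ inducing points, and an encoder output of at least that width. For $m=2$, the dense family has $6d+1$ inducing points and the bound is $(1-\epsilon)2^d-1$. For images, where $d=2$, the cost is already quadratic in the size of the dense family. An input-dependent diagonal Gaussian base density only lowers the bound to $(1-\epsilon)(m/4)^d-1$.

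### 4.2 A Matching Construction

**Proposition 1.** *Under the conditions of Theorem 1, let $1<\alpha\le2$ and $0<\epsilon<1$. There is a set $X\subset\delta\mathbb Z^d$ with*

$$
|X|\le\Big(Cm\Big(1+\frac{\log(1/\epsilon)}d\Big)\Big)^d,
$$

*where $C$ is an absolute constant, such that for all small $\eta$ every member of $\mathcal T_\eta$ is within total variation $\epsilon$ of a member of $\mathcal E_\alpha(k,X)$.*

*Proof.* See Appendix A.3. ∎

At fixed accuracy and small $\eta$, the targets $\mathcal T_\eta$ thus need $\Theta(m)^d$ sparse inducing points and only $O(md)$ dense ones.

### 4.3 An Infinite Lower Bound in the Plane

Call $\varphi$ a *Gaussian function* if $\log\varphi$ is a strictly concave quadratic. *Gaussian attention* over $Q$ is the family of distributions $P_\varphi\propto\varphi\,dQ$. In the plane it has five parameters. It is contained in the dense family with kernel $(1+\langle t,t'\rangle)^2$ and any six inducing points not on a conic.

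**Theorem 2.** *There is a distribution $Q$ on $\mathbb R^2$, with an infinitely differentiable and everywhere positive density, for which the following holds. For every finite $r$, every $\rho>0$ and every $(r,0)$-family $\mathcal D$ with exponent $\rho$,*

$$
\sup_{\varphi}\ \inf_{P'\in\mathcal D}\mathrm{TV}(P_\varphi,P')=1,
$$

*where $\varphi$ ranges over Gaussian functions.*

*Proof.* See Appendix B. ∎

This $Q$ is continuous and positive, as the approximation theorem of Moreno et al. (2021) requires. So under that assumption on the base density, no function of the size of a dense family bounds the size of a sparse replacement.

In the proof, $\varphi$ concentrates near a line and decays exponentially along it. Congruence conditions place extra base mass wherever $\varphi$ is small. This again gives equal mass to many orders of magnitude.

## 5 Discussion

Dense and sparse kernel attention are both universal, but a small dense family need not have a small sparse replacement. The gap can be exponential with the Gaussian kernel and a uniform or Gaussian base density. It can be infinite with a quadratic kernel and a constructed base density.

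### 5.1 Limitations and Future Work

Our targets have extremely narrow peaks, and we have no polynomial bound on their weights. The theorems concern expressive power and do not predict the accuracy of trained models. They do not cover inducing points or exponents that vary freely with the input, or the error for a single fixed value function.

Proposition 1 treats the hard targets, not all of $\mathcal E(k,X_+)$. Theorem 1 gives no gap for $d=1$. We leave open whether an infinite gap can occur with the Gaussian kernel and a uniform base density, and how costly it is to replace sparse attention by dense attention.

## A Proofs Related to the Gaussian Kernel

Write $[m]=\{1,\dots,m\}$. By rescaling, assume the bandwidth is $1$. Asymptotic notation refers to $\eta\to0$ and is uniform in the parameters $\mu,u$ introduced below.

### A.1 Construction of the Targets

Put

$$
\Delta=\log(1/\eta),\qquad x_j=(e^{\delta t_j}-1)/\eta,\qquad \kappa(t)=e^{-\|t\|^2/2}.
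$$

For $n\in\mathbb Z_{\ge0}^d$, the function $k(t,\delta n)$ is a constant multiple of $\kappa(t)\prod_j(1+\eta x_j)^{n_j}$. Hence, for a finite downward closed set $\mathcal N\subset\mathbb Z^d_{\ge0}$,

$$
\operatorname{span}\{k(\cdot,\delta n):n\in\mathcal N\}=\kappa\cdot\operatorname{span}\{x^n:n\in\mathcal N\}. \tag{2}
$$

For $j\in[d]$ and $i\in[m]$, choose $\mu_{ji}\in[2i,2i+1]$ and $u_{ji}\in[2,3]$. Define the widths $\sigma_{ji}=\eta^{u_{ji}}$ and the windows

$$
W_{ji}=[\mu_{ji}-\Delta\sigma_{ji},\ \mu_{ji}+\Delta\sigma_{ji}].
$$

For $b\in[m]^d$, let $W_b=\prod_jW_{jb_j}$, a box in the $x$ coordinates. These boxes are disjoint for small $\eta$. On $W_b$ we write $z_j=(x_j-\mu_{jb_j})/\sigma_{jb_j}$ and $\sigma_b=\prod_j\sigma_{jb_j}$. Since $t=O(\eta)$ on the boxes, there we have

$$
\kappa=1-O(\eta^2),\qquad dQ=(1+o(1))\,q_0(0)(\eta/\delta)^d\,dx. \tag{3}
$$

Let $P^*_{\mu,u}$ be the law of $t$ when $b$ is uniform and the $z_j$ are independent standard normals conditioned on $[-\Delta,\Delta]$.

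Let $\ell_{j1},\dots,\ell_{jm}$ be the Lagrange basis for the nodes $\mu_{j1},\dots,\mu_{jm}$. The nodes are bounded and at least $1$ apart. So on $W_{ji}$ we have $\ell_{ji}=1+O(\Delta\eta^2)$, and $\ell_{ji'}=O(\Delta\eta^2)$ for $i'\ne i$. Define the nonnegative polynomials

$$
R_j(x)=\sum_i\frac{(x-\mu_{ji})^2}{2\sigma_{ji}^2}\,\ell_{ji}(x)^4,
\qquad
U_j(x)=\sum_i(3-u_{ji})\Delta\,\ell_{ji}(x)^2 .
$$

Both have degree at most $4m-2$. On $W_{ji}$, the terms of $R_j$ with $i'\ne i$ are $O(\eta^{-6}\Delta^4\eta^8)$. Therefore

$$
R_j=z_j^2/2+o(1),\qquad U_j=(3-u_{ji})\Delta+o(1)\qquad\text{on }W_{ji}. \tag{4}
$$

If $\mu_{ji}$ is a node nearest to $x$, then $|\mu_{ji}-\mu_{ji'}|\le2|x-\mu_{ji'}|$ for every $i'$, so $|\ell_{ji}(x)|\ge2^{1-m}$. Consequently

$$
R_j\ge2^{-4m}\Delta^2\qquad\text{outside }\textstyle\bigcup_iW_{ji}. \tag{5}
$$

By (2), the score

$$
f=\kappa\sum_j\big(5\Delta-U_j(x_j)-R_j(x_j)\big)
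$$

uses only the inducing points $X_+$. It is bounded, so it defines $P_{\mu,u}\in\mathcal E(k,X_+)$. Let $\mathcal T_\eta$ be the set of these distributions.

**Lemma 1.** $\mathrm{TV}(P_{\mu,u},P^*_{\mu,u})=o(1)$.

*Proof.* On the boxes, $f/\kappa=O(\Delta^2)$. So (3) and (4) give

$$
e^f=(1+o(1))\,\eta^{-2d}\sigma_b^{-1}e^{-\|z\|^2/2}\qquad\text{on }W_b .
$$

Thus $P_{\mu,u}$, conditioned on the boxes, is within $o(1)$ of $P^*_{\mu,u}$. Also, the integral of $e^f\,dQ$ over the boxes has order $\eta^{-d}$. Outside the boxes, (5) gives $f\le0$ for small $\eta$, so the integral there is at most $1$. ∎

### A.2 Proof of Theorem 1

Put $N=m^d$. Let $\chi_b\in\{0,1\}^{md}$ be the indicator vector of $\{(j,b_j):j\in[d]\}$, so that $\log\sigma_b^{-1}=\Delta\langle u,\chi_b\rangle$. Given points $t_b$ and real numbers $c_b$, say that $(g,h)\in\mathcal G\times\mathcal B$ *matches $b$ with tolerance $L$* if $g(t_b)>0$ and

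$$
\big|h(t_b)+\rho\log g(t_b)-c_b-\Delta\langle u,\chi_b\rangle\big|\le L .
$$

**Lemma 2.** *Fix $\mathcal G$, $\mathcal B$, the points $t_b$ and the numbers $c_b$. For all $u\in[2,3]^{md}$ outside a set of measure at most $C_{m,d}(L+\rho)/\Delta$, no pair $(g,h)$ matches more than $2^sr$ indices with tolerance $L$. The constant depends only on $m$ and $d$.*

*Proof.* We may assume $2^sr<N$. For each set $A$ of $r+1$ indices, fix a nonzero vector $(a_{A,b})_{b\in A}$ such that $\sum_{b\in A}a_{A,b}g(t_b)=0$ for all $g\in\mathcal G$. Let $\Lambda$ consist of the numbers

$$
c_{b'}-c_b+\rho\log|a_{A,b'}/a_{A,b}|,
$$

over all $A$ and all distinct $b,b'\in A$ with nonzero coefficients. Then $\Lambda=-\Lambda$ and $|\Lambda|\le2^NN^2$, and $\Lambda$ does not depend on $u$, $g$ or $h$.

Suppose $(g,h)$ matches more than $2^sr$ indices. Put $L'=2L+\rho\log N$. Form a graph on the matched indices by joining distinct $b,b'$ whenever

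$$
\big|\Delta\langle u,\chi_b-\chi_{b'}\rangle-\big(h(t_b)-h(t_{b'})\big)-\lambda\big|\le L'
\quad\text{for some }\lambda\in\Lambda. \tag{6}
$$

Every set $A$ of $r+1$ matched indices contains an edge. Indeed, its relation has at least two nonzero terms, because all $g(t_b)$ are positive. The two terms of largest absolute value are within a factor $r$ of each other. Subtracting their matching inequalities gives (6).

The graph therefore has at most $r$ components, and one of them has more than $2^s$ vertices. An affine space of dimension $s$ contains at most $2^s$ zero-one vectors, since some $s$ coordinates determine its points. So this component has $s+1$ edges $(b_i,b_i')$ whose vectors $\chi_{b_i}-\chi_{b_i'}$ are linearly independent.

For every $(s+1)$-tuple of pairs with this independence property, fix in advance $\beta\in\mathbb R^{s+1}$ with $\|\beta\|_1=1$ and

$$
\sum_i\beta_i\big(h(t_{b_i})-h(t_{b_i'})\big)=0\qquad\text{for all }h\in\mathcal B .
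$$

This is possible because $\dim\mathcal B\le s$. Put $\xi=\sum_i\beta_i(\chi_{b_i}-\chi_{b_i'})$. There are finitely many tuples, so by compactness $\|\xi\|_\infty\ge c$ for some $c>0$ depending only on $m,d$. Combining the inequalities (6) gives

$$
\Big|\Delta\langle u,\xi\rangle-\sum_i\beta_i\lambda_i\Big|\le L' .
$$

This confines $u$ to a slab of measure at most $2L'/(c\Delta)$ in the cube. There are at most $(N^2|\Lambda|)^{s+1}$ such slabs, and $s\le\log_2N$. ∎

We now prove the theorem. Draw all $\mu_{ji}$ and $u_{ji}$ independently and uniformly from their intervals, and take $P=P_{\mu,u}$. By Lemma 1, it suffices to bound $\mathbb E\operatorname{ov}(P^*_{\mu,u},\mathcal D)$.

Since $L^1$ is separable, we may replace $\mathcal D$ by a countable dense subset and fix a pair $(g,h)$ for each member. Let $P'$ be the first member whose overlap with $P^*_{\mu,u}$ is within $\eta$ of the supremum. All events below are then measurable.

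The Lebesgue density of $P^*_{\mu,u}$ in the variable $t$ is

$$
p^*(t)=w(t)\,\sigma_b^{-1}e^{-\|z\|^2/2}\qquad\text{on }W_b .
$$

Here $w>0$ is a constant times the Jacobian of $t\mapsto x$, and it does not depend on $\mu$, $u$ or $b$.

Draw independent standard normals $z_{ji}$ conditioned on $[-\Delta,\Delta]$, and put $y_{ji}=\mu_{ji}+\sigma_{ji}z_{ji}$. Let $t_b$ be the point with $x$ coordinates $(y_{jb_j})_{j\in[d]}$, and let $c_b=\log w(t_b)$. Put $L=\sqrt\Delta$. Let $B$ be the event that the pair of some member of $\mathcal D$ matches more than $2^sr$ indices with tolerance $2L$. This event depends only on $(u,y)$.

Given $u$ and the $z_{ji}$, each $y_{ji}$ is a shift of $\mu_{ji}$ by at most $\Delta\eta^2$. The laws of $(u,y)$ and $(u,\mu)$ are therefore within total variation $md\Delta\eta^2$. Since $\mu$ is independent of $u$, Lemma 2 and Fubini's theorem give

$$
\Pr(B)\le C_{m,d}(2L+\rho)/\Delta+md\Delta\eta^2=o(1).
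$$

Finally, draw $b$ uniformly. Given $(\mu,u)$, the point $t_b$ has law $P^*_{\mu,u}$. Its local coordinates satisfy $\|z\|^2/2\le L$, except with probability at most $d/(2L)$. If this holds and $|\log(p'/p^*)(t_b)|\le L$, then the pair of $P'$ matches $b$ with tolerance $2L$. By (1),

$$
\mathbb E\operatorname{ov}(P^*_{\mu,u},\mathcal D)\le\frac{2^sr}{N}+\Pr(B)+\frac d{2L}+2e^{-L}+\eta .
$$

The last four terms tend to zero uniformly in $\mathcal D$. ∎

### A.3 Proof of Proposition 1

Here $\rho\ge1$. Put $v_0=d+2\log(4/\epsilon)$, let $D$ be the least odd integer with $D\ge5v_0$, and define

$$
F(v)=\sum_{i=0}^D\frac{(-v/\rho)^i}{i!}.
$$

This polynomial is negative for large $v$. For $v\ge0$, Taylor's theorem gives

$$
0\le e^{-v/\rho}-F(v)\le\frac{(v/\rho)^{D+1}}{(D+1)!}.
$$

For $0\le v\le v_0$, it follows that

$$
\rho\big(1-e^{v/\rho}F(v)\big)\le e^{v_0}\Big(\frac{ev_0}{D+1}\Big)^{D+1}\le e^{v_0}(e/5)^{5v_0}\le e^{-2v_0}\le\frac\epsilon4 .
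$$

By Bernoulli's inequality, $F(v)_+^\rho\ge(1-\epsilon/4)e^{-v}$ on $[0,v_0]$. Also $F(v)_+^\rho\le e^{-v}$ on $[0,\infty)$.

A standard normal $z\in\mathbb R^d$ has $\mathbb Ee^{\|z\|^2/4}=2^{d/2}$, so $\Pr(\|z\|^2/2>v_0)\le\epsilon/4$. Hence the density proportional to $F(\|z\|^2/2)_+^\rho$ is within total variation $\epsilon/2$ of the standard normal.

Now define

$$
G_j=\sum_i\sigma_{ji}^{-1/\rho}\ell_{ji}^2,
\qquad
g=\kappa\,\prod_jG_j(x_j)\cdot F\Big(\sum_jR_j(x_j)\Big).
$$

On $W_{ji}$ we have $G_j=(1+o(1))\sigma_{ji}^{-1/\rho}$, since the other terms have relative size $O(\eta^{-1/\rho}\Delta^2\eta^4)$. By (5), $g\le0$ outside the boxes for small $\eta$. By (4), on $W_b$,

$$
g_+^\rho=(1+o(1))\,\sigma_b^{-1}F\big(\|z\|^2/2+o(1)\big)_+^\rho .
$$

The function $F_+^\rho$ is continuous with compact support on $[0,\infty)$. So by (3) and Lemma 1, the distribution proportional to $g_+^\rho\,dQ$ is within $\epsilon/2+o(1)$ of $P_{\mu,u}$.

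Every monomial $x^n$ of $g/\kappa$ satisfies $n_j\le2m-2+(4m-2)D_j$ for some integers $D_j\ge0$ with $\sum_jD_j\le D$. Thus $n$ lies in the downward closed set

$$
\mathcal N=\Big\{n\in\mathbb Z_{\ge0}^d:\ \sum_j\lfloor n_j/4m\rfloor\le D\Big\},
\qquad
|\mathcal N|=(4m)^d\binom{D+d}{d}\le\big(4em(1+D/d)\big)^d .
$$

Take $X=\delta\mathcal N$, which has the required size. By (2), $g$ is a score on $X$.

For $\lambda>0$, let $Z=\int[1+\lambda g/\rho]_+^\rho\,dQ$. The distribution $Z^{-1}[1+\lambda g/\rho]_+^\rho\,dQ$ belongs to $\mathcal E_\alpha(k,X)$, with score $Z^{-1/\rho}\lambda g$ and normalizer $\rho(1-Z^{-1/\rho})$. Since $g$ is bounded, this distribution converges in total variation, as $\lambda\to\infty$, to the one proportional to $g_+^\rho\,dQ$. ∎

## B Proofs Related to Gaussian Attention in the Plane

We first construct a finite example for each integer $n\ge2$. We then smooth these examples and combine them into one base distribution.

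### B.1 Heights on a Point-Line Configuration

Put $l=2n^2$. Take the $N=2n^2l$ points of $[n]\times[2nl]$, and the $K=nl^2$ lines with slope in $[l]$ and intercept in $[nl]$. Each line contains exactly $n$ of the points, and $K=nN$.

After a generic rational projective transformation, the points have distinct abscissae and the lines have distinct finite slopes. After rescaling the axes and translating, the slopes are integers and the abscissae are positive integers.

We name each line $t_2=at_1+e_a$ by its slope $a$, and each point $(b,c_b)$ by its abscissa $b$. We write $a\sim b$ for incidence. Let the numbers $\theta_a$ be distinct powers of an integer larger than every abscissa.

**Lemma 3.** *For all sufficiently large $\Delta$, the following holds for all $1\le r\le n$, all $0<\rho\le n$ and all vectors $\gamma_a,\psi_b\in\mathbb R^r$. At most a fraction $5r/n$ of the incidences $a\sim b$ satisfy*

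$$
\langle\gamma_a,\psi_b\rangle>0
\quad\text{and}\quad
\big|\rho\log\langle\gamma_a,\psi_b\rangle+\Delta\theta_ab\big|\le3n. \tag{7}
$$

*Proof.* Suppose there is a set $\mathcal A$ of $Nr$ lines, each with a set $G_a$ of $4r+1$ points satisfying (7). For $\mathbf b=(b_a)\in\prod_{a\in\mathcal A}G_a$, regard

$$
F_{\mathbf b}=\prod_{a\in\mathcal A}\langle\gamma_a,\psi_{b_a}\rangle
$$

as a polynomial in the coordinates of the vectors. It is linear in each $\gamma_a$, and homogeneous of degree $Nr$ in the $Nr$ coordinates of the $\psi_b$. Such polynomials span a space of dimension at most

$$
r^{Nr}\binom{2Nr-1}{Nr}\le(4r)^{Nr}<(4r+1)^{Nr}.
$$

So the $F_{\mathbf b}$ satisfy a nontrivial linear relation as polynomials. Fix one such relation for each of the finitely many choices of $r$, $\mathcal A$ and $(G_a)$. Its coefficients do not depend on $\Delta$.

By (7), the value $\rho\log F_{\mathbf b}$ is within $3n^2N$ of $-\Delta\sum_a\theta_ab_a$. These sums are distinct integers for distinct $\mathbf b$. So any two of the positive values $F_{\mathbf b}$ differ by a factor of at least $\exp((\Delta-6n^2N)/n)$. For large $\Delta$, one term of the relation then exceeds the sum of the absolute values of the others, a contradiction.

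Hence fewer than $Nr$ lines have more than $4r$ such incidences. The total is at most $Nrn+4rK=5rK$, out of $nK$ incidences. ∎

### B.2 A Finite Example

**Lemma 4.** *There are a finite set $Y\subset\mathbb R^2$, positive weights $\nu$ on $Y$, and a random Gaussian function $\varphi$ taking finitely many values, with the following property. Given $\varphi$, draw $y\in Y$ with probability proportional to $\varphi(y)\nu(y)$. Then for all $1\le r\le n$, all $0<\rho\le n$, all maps $\psi:Y\to\mathbb R^r$ and all choices $\gamma(\varphi)\in\mathbb R^r$,*

$$
\Pr\Big(\langle\gamma(\varphi),\psi(y)\rangle>0,\ \ \big|\rho\log\langle\gamma(\varphi),\psi(y)\rangle-\log\varphi(y)\big|\le2n\Big)\le\frac{5r+1}n .
$$

*Proof.* Take $\Delta$ large enough for Lemma 3. By the prime number theorem, after increasing $\Delta$ we can choose distinct primes $\pi_{ab}$, one for each incidence, with

$$
1\le\pi_{ab}\,e^{-\Delta\theta_ab}\le1+\frac1{4n}. \tag{8}
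$$

We can also take them larger than all differences of slopes and all differences of abscissae. Put $\Pi_b=\prod_{a\sim b}\pi_{ab}$ and $\Pi=\prod_b\Pi_b$. We will choose a large multiple $M$ of $\Pi$, and then a small $\tau>0$.

**Locations and targets.** A *location* is an integer triple $(b,y_1,y_2)$, where $b$ is one of our points and

$$
|y_1|\le2M^3,\qquad y_2\in[M^2],\qquad \pi_{ab}\mid y_1+ay_2\ \text{ for all }a\sim b .
$$

Place it at $(b-\tau y_2,\ c_b+\tau y_1)$ and give it weight $\Pi_b$. This defines $Y$ and $\nu$.

A *query* is an integer triple $(a,x_1,x_2)$, where $a$ is one of our lines and

$$
x_1\in[M^3],\qquad x_2\in[M^2],\qquad \pi_{ab}\mid x_1+bx_2\ \text{ for all }b\sim a .
$$

Its Gaussian function is

$$
\varphi(t)=\exp\Big(-\tau^{-3}\big(t_2-at_1-e_a-\tau(x_1+x_2t_1)\big)^2-\Delta\theta_at_1-\tau t_1^2\Big).
$$

The random $\varphi$ comes from a uniform line $a$ and then a uniform query on that line.

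Call a query and a location *adjacent* if $a\sim b$ and $y_1+ay_2=x_1+bx_2$. At a location, the expression being squared in $\varphi$ equals

$$
(c_b-ab-e_a)+\tau(y_1+ay_2-x_1-bx_2)+\tau^2x_2y_2 .
$$

As $\tau\to0$, therefore, $\varphi$ tends to $e^{-\Delta\theta_ab}$ at adjacent locations and to $0$ at all others.

**Equal masses.** Fix a query and a point $b\sim a$. An adjacent location over $b$ is determined by $y_2$, and the range condition on $y_1$ holds automatically for large $M$. The remaining conditions are

$$
x_1+bx_2+(a'-a)y_2\equiv0\pmod{\pi_{a'b}}\qquad(a'\sim b,\ a'\ne a). \tag{9}
$$

They confine $y_2$ to one residue class modulo $\Pi_b/\pi_{ab}$. So the adjacent locations over $b$ have total weight $M^2\pi_{ab}$.

By (8), for small $\tau$ the law of (query, location) in the lemma is within total variation $1/(2n)$ of the following *reference law*: choose a uniform incidence $a\sim b$, a uniform query on $a$, and a uniform adjacent location over $b$. For small $\tau$ we also have $|\log\varphi(y)+\Delta\theta_ab|\le1$ for all adjacent pairs.

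**Sampling the whole configuration.** Draw $A=(A_0,A_1,A_2,A_3)$ uniformly among the points of the box $[M^3]\times[M^2]\times[M^2]\times[M]$ that satisfy

$$
\omega(a,b):=A_0+bA_1+aA_2+abA_3\equiv0\pmod{\pi_{ab}}\qquad\text{for all }a\sim b .
$$

Put

$$
x^a=(A_0+aA_2,\ A_1+aA_3),\qquad y^b=(A_0+bA_1,\ A_2+bA_3).
$$

Then $x^a_1+bx^a_2=\omega(a,b)=y^b_1+ay^b_2$.

Fix $a\sim b$. We claim that, as $M\to\infty$, the law of $(x^a,y^b)$ is within $o(1)$ of the reference law given $(a,b)$.

To see this, use the coordinates $(x_1,x_2,y_2,A_3)=(x^a_1,x^a_2,y^b_2,A_3)$. This change of variables is unimodular, and it moves the four coordinates by $O(M^2)$, $O(M)$, $O(M)$ and $0$. So the image of the box differs from the box in an $O(1/M)$ fraction of its points. The solutions of the congruences form a lattice containing $\Pi\mathbb Z^4$, so they make up at least a fraction $\Pi^{-4}$ of the box. Up to $o(1)$ in total variation, the new coordinates are therefore uniform among the solutions in the box.

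In the new coordinates,

$$
\omega(a',b')=x_1+b'x_2+(a'-a)\big(y_2+(b'-b)A_3\big).
$$

The congruences with $a'=a$ say that $(a,x_1,x_2)$ is a query. Those with $a'\ne a$ and $b'=b$ are (9). Each of the others fixes $A_3$ modulo its own prime. Since $\Pi\mid M$, every query on $a$ allows the same number of values of $y_2$, and every allowed $(x_1,x_2,y_2)$ allows the same number of values of $A_3$. This proves the claim.

**Conclusion.** For large $M$ and small $\tau$, the law in the lemma is thus within $1/n$ of the following one: draw $A$, draw a uniform incidence $a\sim b$, and output $(a,x^a)$ and $(b,y^b)$.

Condition on $A$. Let $\gamma_a$ be the vector chosen for the query $(a,x^a)$, and let $\psi_b$ be the value of $\psi$ at the location $(b,y^b)$. Use the zero vector for any triple that is out of range. The event in the lemma implies (7), so by Lemma 3 it has conditional probability at most $5r/n$. ∎

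### B.3 Proof of Theorem 2

**Smoothing.** For each $n\ge2$, take the example of Lemma 4 and let $\Phi_n$ be its finite set of Gaussian functions. Rescale each of them to have maximum $1$. This only rescales $\gamma(\varphi)$ in the lemma.

Replace each $y\in Y$ by a smooth probability density $K_y$ on a small disc around $y$. Make the discs so small that every $\log\varphi$, $\varphi\in\Phi_n$, varies by at most $1/(4n)$ on each of them. Let $Q_n$ be the measure with density $\sum_y\nu(y)K_y$. Let $B_n$ be a measure with a smooth, compactly supported density that is positive on the disc of radius $n$ around the origin.

**Combining the examples.** We adjust these measures in order of increasing $n$. At stage $n$, first multiply $Q_n$ and $B_n$ by small positive constants, so that:

- their densities have $C^n$ norm at most $2^{-n}$;
- their total mass is at most $2^{-n}\min(1,\epsilon_2,\dots,\epsilon_{n-1})$.

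Then put

$$
\epsilon_n=\frac1{2n}\min_{\varphi\in\Phi_n}\int\varphi\,dQ_n .
$$

Next translate $Q_n$ and $\Phi_n$ together, far enough that every $\varphi\in\Phi_n$ has integral at most $\epsilon_n$ against $B_n+\sum_{i<n}(Q_i+B_i)$. This is possible because that measure has compact support.

Let $Q$ be the normalization of $\sum_n(Q_n+B_n)$. Its density $q_0$ is smooth and positive. The stages after $n$ have total mass at most $\epsilon_n$, and $\varphi\le1$. So for $\varphi\in\Phi_n$, the distribution $P_\varphi$ is within total variation $1/n$ of the one proportional to $\varphi\,dQ_n$.

**The lower bound.** Let $\mathcal D$ be an $(r,0)$-family with exponent $\rho$, and take $n\ge\max(2,r,\rho)$. Choose any $P'_\varphi\in\mathcal D$ for each $\varphi\in\Phi_n$.

Let $\Psi:\mathbb R^2\to\mathbb R^r$ list a spanning set of $q_0^{-1/\rho}\mathcal G$. Absorbing the normalizing constant of $P_\varphi$ into a vector $\gamma(\varphi)$, we have

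$$
\frac{p'_\varphi(t)}{p_\varphi(t)}=\frac{\langle\gamma(\varphi),\Psi(t)\rangle_+^\rho}{\varphi(t)} .
$$

Draw $t_y\sim K_y$ independently for all $y\in Y$. Independently of these, draw $(\varphi,y)$ as in Lemma 4. Given $\varphi$, the law of $t_y$ is within $2/n$ of $P_\varphi$.

Condition on all the points $t_y$, and apply Lemma 4 with $\psi(y)=\Psi(t_y)$. Since $|\log\varphi(t_y)-\log\varphi(y)|\le1$, we obtain

$$
\Pr\Big(\Big|\log\frac{p'_\varphi(t_y)}{p_\varphi(t_y)}\Big|\le n\Big)\le\frac{5r+1}n .
$$

By (1) with $L=n$,

$$
\mathbb E\operatorname{ov}(P_\varphi,P'_\varphi)\le\frac{5r+3}n+2e^{-n}.
$$

The choices $P'_\varphi$ were arbitrary, so some $\varphi\in\Phi_n$ has $\operatorname{ov}(P_\varphi,\mathcal D)\le(5r+3)/n+2e^{-n}$. Letting $n\to\infty$ completes the proof. ∎
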